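# The k-Constrained Bipartite Matching Problem: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the k-constrained bipartite matching problem, we are given a perfect matching of the complete bipartite graph $K_{n,n}$ with non-negative edge weights, and we seek the heaviest perfect matching that changes at most $k\ge1$ of its edges. Berger, Gross, and Harks gave a $\lfloor k/2\rfloor/k$-approximation algorithm for this problem. We prove their theorem, for their unchanged algorithm, from two elementary inequalities and without the auxiliary optimization problem of the original proof. The same inequalities show that, for $k\le n$, this algorithm alone is $\lfloor k/2\rfloor/n$-competitive for the online version of the problem. They also show that its maximum weight matching computation can be replaced by a greedy scan, which gives both guarantees in $O(n^2\log n)$ time.

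## I. INTRODUCTION

When resources are assigned to demands repeatedly, each change of the assignment may have a price. In the down-link of a wireless cell, for instance, every reassigned channel has to be announced, and only a limited number of announcements fit into a frame. Berger, Gross, and Harks [1] model this by asking for a maximum weight perfect matching that differs from the current one in at most $k$ edges.

Their main result [1, Theorem 1] states that the following procedure is a $\lfloor k/2\rfloor/k$-approximation. It selects at most $\lfloor k/2\rfloor$ disjoint edges of maximum total modified weight, keeps the old edges that do not meet them, and matches the remaining vertices arbitrarily. The purpose of this paper is to give a short and complete proof of this result.

### A. Illustrating Example

Let $n=k=2$. Suppose that the old edges $u_1v_1$ and $u_2v_2$ have weight $1$, that $u_1v_2$ has weight $1+\varepsilon$ for a small $\varepsilon>0$, and that $u_2v_1$ has weight $0$. Charge every vertex half the weight of its old edge, and call the weight of an edge minus the charges of its endpoints its *gain*. The algorithm selects $u_1v_2$, which has gain $\varepsilon$, and then has to add $u_2v_1$. The result has weight $1+\varepsilon$, that is, half the old weight plus the selected gain.

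Our proof rests on the observation that this is the worst case. *The result always weighs at least half the old weight plus the selected gain.* On the other hand, the optimum equals the old weight plus the gain of at most $k$ edges. For even $k$, the better half of these edges already has half of this gain, so the algorithm obtains half of the optimum.

### B. Contributions and Organization of the Paper

In Section II, we turn this observation into a proof for all $k\ge1$ (Theorem 1). The algorithm, its modified weights, the feasibility count, and the idea of taking the best $\lfloor k/2\rfloor$ edges of an optimal solution all come from [1]. The simplification lies in how the output is compared with the optimum.

The proof in [1] splits a feasible matching into two parts and derives an identity for the modified weight of one of them. It then passes to an equivalent problem of choosing $k$ indices and approximates that problem. The return to the original weights is asserted without an argument, although the arbitrarily added edges can have negative modified weight. We bound the original weight of the output directly, in inequality (1). This removes both the auxiliary problem and the need to return from it.

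Our argument also applies when the optimum may make more changes than the algorithm, and it uses little about the selected edges. At the end of Section II, we deduce that these edges may be chosen greedily (Theorem 2), so that no matching subroutine is needed. In Section III, we obtain for $k\le n$ the online guarantees for which [1] introduces a second algorithm and combines it with the first. We discuss related work in Section IV and conclude in Section V.

## II. APPROXIMATION ALGORITHMS FOR THE k-CONSTRAINED MATCHING PROBLEM

Let $G_n=K_{n,n}$ have vertex classes $\{u_1,\dots,u_n\}$ and $\{v_1,\dots,v_n\}$, and let $w_{ij}\ge0$ be the weight of the edge $u_iv_j$. The initial matching is $M^0=\{u_iv_i:1\le i\le n\}$, and we write $W=w(M^0)$. A perfect matching $P$ makes $|P\setminus M^0|$ *changes*. Let $\mathrm{OPT}_m$ be the largest weight of a perfect matching with at most $m$ changes.

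We fix an integer $k\ge1$ and put $l=\lfloor k/2\rfloor$. (For $k=0$, only $M^0$ is feasible.) An $\alpha$-approximation is a polynomial time algorithm that returns a perfect matching with at most $k$ changes and weight at least $\alpha\,\mathrm{OPT}_k$.

The *gain* of the edge $u_iv_j$ is
$$g_{ij}=w_{ij}-\frac{w_{ii}+w_{jj}}2 .$$
Edges of $M^0$ have gain zero. A perfect matching $P$ covers every vertex once, so $g(P)=w(P)-W$. A matching *touches* the index $i$ if it covers $u_i$ or $v_i$.

The modified weights in [1] are $g_{ij}+W/k$. Hence the following is exactly Algorithm 1 of that paper.

---

**Algorithm 1** (Berger, Gross, and Harks [1])

**Require:** The graph $G_n$, weights $w\ge0$, the matching $M^0$, and $k\ge1$.

**Ensure:** A perfect matching $M$ with at most $k$ changes.

1. Among all matchings with at most $l$ edges, choose one, $N$, that maximizes $g(N)+|N|\,W/k$.
2. Add the edge $u_iv_i$ for every index $i$ that $N$ does not touch.
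3. Match the remaining vertices arbitrarily, and return the resulting matching $M$.

---

**Theorem 1.** *For non-negative weights and every $k\ge1$, Algorithm 1 is a $\lfloor k/2\rfloor/k$-approximation for the k-constrained bipartite matching problem. More generally, its output satisfies $w(M)\ge (l/m)\,\mathrm{OPT}_m$ for every integer $m\ge k$.*

*Proof:* Since $N$ touches at most $2l\le k$ indices, $M$ makes at most $k$ changes. In $2g(N)$, the weight $w_{ii}$ of each touched index is subtracted at least once. Hence
$$W+2g(N)\;\le\;2w(N)+\sum_{i\text{ untouched}}w_{ii}\;\le\;2w(M).\tag{1}$$

Let $P$ attain $\mathrm{OPT}_m$, so that $g(P)=\mathrm{OPT}_m-W\ge0$. Some $\min(m,n)$ edges of $P$ include all its edges of nonzero gain. The best $\min(l,n)$ of them form a matching $L$ with $g(L)\ge(l/m)\,g(P)$. As $L$ is a candidate in Step 1 and $|L|\ge|N|$, we get
$$g(N)\;\ge\;g(L)\;\ge\;\frac lm\,(\mathrm{OPT}_m-W).\tag{2}$$

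Since $l/m\le 1/2$, inequalities (1) and (2) give
$$w(M)\;\ge\;\frac W2+\frac lm\,(\mathrm{OPT}_m-W)\;\ge\;\frac lm\,\mathrm{OPT}_m.\qquad\blacksquare$$

The running time is $O(n^3)$, essentially by the construction in [1]. Replace the negative modified weights by zero. Add $n-\min(l,n)$ vertices to each class, and join them to the original vertices of the other class by edges of weight zero. The perfect matchings of this graph restrict to precisely the matchings of $G_n$ with $\min(l,n)$ edges. Thus one maximum weight perfect matching computation [3] solves Step 1, if we retain only the original edges of positive modified weight.

The ratio $l/k$ is exact for this algorithm for every $k\ge2$. To see this, take $n=k+2l$. Give weight $1$ to the edges $u_1v_2,u_2v_3,\dots,u_kv_1$, weight $1+\varepsilon$ to the edges $u_{k+2s-1}v_{k+2s}$ for $1\le s\le l$, and weight $0$ to all other edges. Then $w(M)=l(1+\varepsilon)$, whereas $\mathrm{OPT}_k\ge k$.

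Feasibility and inequality (1) hold for every matching $N$ with at most $l$ edges. Step 1 therefore only has to secure the bound on $g(N)$ in (2), and a greedy choice does so.

---

**Algorithm 2** (Greedy variant, with input and output as in Algorithm 1)

1. Start with $N=\emptyset$. In each of $l$ rounds, add to $N$ an edge of largest positive gain among the edges disjoint from $N$, if there is one.
2. Continue with Steps 2 and 3 of Algorithm 1.

---

**Theorem 2.** *For non-negative weights and every $k\ge1$, Algorithm 2 has all the guarantees stated in Theorem 1 and can be implemented in $O(n^2\log n)$ time.*

*Proof:* Let $m\ge k$ and let $P$ attain $\mathrm{OPT}_m$. List the positive gains of the edges of $P$, padded with zeros, as $q_1\ge\dots\ge q_m\ge0$. Before round $s$, the selected edges meet at most $2s-2$ edges of $P$. Round $s$ therefore increases $g(N)$ by at least $q_{2s-1}\ge(q_{2s-1}+q_{2s})/2$, and so
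$$g(N)\;\ge\;\frac{q_1+\dots+q_{2l}}2\;\ge\;\frac lm\,(q_1+\dots+q_m)\;\ge\;\frac lm\,(\mathrm{OPT}_m-W).$$
Together with (1), this gives the claimed bound. To implement Step 1, sort the $n^2$ edges by gain and scan them once. $\blacksquare$

It is remarked in [1] that the approximation guarantee extends to complete graphs. So do both proofs above. The gain of an edge is then its weight minus half the weight of the initial edge at each of its two endpoints.

## III. THE ONLINE k-CONSTRAINED BIPARTITE MATCHING PROBLEM

In the online problem, non-negative weight functions $w^1,\dots,w^T$ arrive one at a time. After seeing $w^t$, an algorithm must commit to a perfect matching $M^t$ that has at most $k$ edges outside $M^{t-1}$. It is *$c$-competitive* if $\sum_t w^t(M^t)$ is always at least $c$ times the best value attainable with all weights known in advance.

**Corollary 1.** *Let $1\le k\le n$. Running Algorithm 1 (or Algorithm 2) in every time slot, with the previous output as the initial matching, is $\lfloor k/2\rfloor/n$-competitive. It also gives a $\lfloor k/2\rfloor/k$-approximation in each slot.*

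*Proof:* The second claim is the case $m=k$ of Theorems 1 and 2. Every perfect matching makes at most $n$ changes, so the case $m=n$ shows that $w^t(M^t)\ge(l/n)\,w^t(P)$ for every perfect matching $P$. Let $P$ be the matching that the offline optimum uses in slot $t$, and sum over $t$. $\blacksquare$

This recovers the guarantees of Theorem 4 and Corollary 1 of [1] with a single algorithm.

## IV. RELATED WORK

The closest earlier work is [1], which also shows that no deterministic online algorithm has a competitive ratio above $k/n$. The subject is developed further in a journal article by Berger, Gross, Harks, and Tenbusch [2]. We did not have access to the proofs in [2]. Our comparison therefore refers to [1], and we cannot exclude some overlap with [2].

Subtracting vertex charges from edge weights is the standard device of the Hungarian method [3]. The count in Theorem 2, that a greedy edge blocks at most two edges of another matching, is the classical analysis of greedy matching [4]. Anshelevich and Sekar [5, Lemma 2.2] compare a truncated greedy matching with an optimal matching of a different size, for metric weights and ordinal information. Theorem 2 applies a comparison of this kind to the gains.

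Limiting the number of changes is a special budget constraint. Berger, Bonifaci, Grandoni, and Schäfer [6] give an approximation scheme for budgeted matchings that need not be perfect. Fischer, Hartmann, Lendl, and Woeginger [7] show that finding an optimal assignment with a prescribed minimum overlap with a given one is at least as hard as exact matching in bipartite graphs. A recent preprint of Du [8] announces a deterministic polynomial time algorithm for the latter problem. None of these results is used here.

## V. CONCLUSIONS

For non-negative weights, the theorem of Berger, Gross, and Harks follows from two facts. Completing a matching yields at least its gain plus half of the initial weight, and $\lfloor k/2\rfloor$ edges suffice to collect a $\lfloor k/2\rfloor/k$ fraction of the optimal gain. The same reasoning covers a greedy selection of these edges and, for $k\le n$, the online problem.
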